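# Linear convergence to the minimal norm solution of analytic and semialgebraic convex-concave saddle point problems by extrapolated Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex-concave saddle point problems that have a solution and a Lipschitz continuous gradient. We run an explicit primal-dual scheme with Hessian-driven damping, time scaling and Tikhonov regularization, and apply Richardson extrapolation of growing order to its iterates. For every real analytic or semialgebraic problem in finite dimension, suitable parameters make the output converge linearly to the minimal norm saddle point. No strong convexity, error bound or uniqueness is assumed, and only a bounded number of vectors is stored. The same holds for analytic problems in Hilbert spaces whose Hessian at that saddle point is Fredholm. A deterministic variant, which needs only the Lipschitz constant, retains linear convergence on all these problems. As an application, we obtain a linearly convergent first-order method for every semidefinite program with a Karush–Kuhn–Tucker point. The constants depend on the problem and can be very large.

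**AMS classification.** 47H05; 65B05; 90C25; 90C47; 32B20.

## 1. Introduction

Inertial dynamical systems are a standard source of fast algorithms for convex optimization. Alvarez et al. [1] introduced Hessian-driven damping, which weakens the oscillations caused by inertia. To select the minimizer of least norm of a convex function $f$, Boţ et al. [7] combined it with a vanishing Tikhonov term:
$$\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\gamma\nabla^2f(x(t))\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0.$$

Sun, He and Long [21] carried this approach over to the saddle function $f(x)+\langle Kx,y\rangle-g(y)$. Let $\mathcal L_t$ be this function plus $\frac{c}{2t^p}(\|x\|^2-\|y\|^2)$. Their system has the form
$$\begin{cases}\ddot x+a(t)\dot x+\big(\gamma\frac{d}{dt}+t^s\big)\nabla_x\mathcal L_t(x,y+\theta(t)\dot y)=0,\\[2pt] \ddot y+a(t)\dot y-\big(\gamma\frac{d}{dt}+t^s\big)\nabla_y\mathcal L_t(x+\theta(t)\dot x,y)=0.\end{cases}$$
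They found a regime in which the primal-dual gap decays like a power of $t$ while the trajectory converges to the minimal norm saddle point. They left explicit discretization for future work. Related systems appear in [23, 26], and Li and Xiao [14] treat nonlinear coupling with the critical regularization $c/t^2$. Among explicit algorithms, anchored extragradient methods converge to the minimal norm solution with residual $\mathcal O(1/N)$ after $N$ steps [6, 25]. This order is optimal in the worst case [24].

The rates in these selection results are polynomial, for two reasons. First, the trajectories follow the Tikhonov path. Its distance from a nonzero minimal norm solution is at least of order $\epsilon$, and selection requires $\epsilon$ to decrease slowly. Second, the problem may be degenerate. Even without selection, the usual proofs of linear convergence need a linear error bound [22]. Analytic and semialgebraic problems in general satisfy only Hölder error bounds, for which the standard rates are polynomial [2, 5, 20]. Davis et al. [9] improved on this for minimization under fourth-order growth, obtaining local, nearly linear convergence with adaptive step sizes.

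In this paper we overcome both obstacles for analytic and semialgebraic problems. Consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y),\tag{1}$$
where $\mathcal X,\mathcal Y$ are real Hilbert spaces and $\mathcal L$ is convex-concave, has a saddle point and has a Lipschitz continuous gradient. The coupling need not be bilinear. After dividing $\mathcal L$ by the Lipschitz constant, the operator $T=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is monotone and $1$-Lipschitz on $\mathcal H=\mathcal X\times\mathcal Y$.

Our scheme has as parameters two integers $q,m\ge1$, a number $r\in(0,1]$ and a vector $v\in\mathcal H$. Set
$$\epsilon_0=\frac{r}{(40q)^q},\qquad \ell=\Big\lceil\frac{256\,r}{\epsilon_0^2}\Big\rceil,\qquad N=2m\ell,\tag{2}$$
$$G_k(z)=h_k\big(Tz+\epsilon_kz-\epsilon_k^2v\big),\qquad \epsilon_k=\epsilon_0e^{-k/N},\qquad h_k=\tfrac1{64}e^{2k/N}.$$
Starting from $z_{-1}=z_0=0$, compute
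$$z_{k+1}=z_k-G_k(z_k)-\big(G_k(z_k)-G_{k-1}(z_{k-1})\big),\qquad 0\le k<N.\tag{3}$$
This is Popov's method [19] with a time-scaled, regularized operator. It is also an explicit discretization of the Hessian-damped system $\frac12\ddot z+\dot z+\frac{d}{dt}G_t(z)+G_t(z)=0$. The output is the extrapolated point
$$\hat z=\sum_{j=0}^m\omega_jz_{(m+j)\ell},\qquad\text{where}\quad \sum_{j=0}^m\omega_jX^j=\prod_{i=1}^m\frac{X-\sigma^i}{1-\sigma^i},\quad \sigma=e^{-1/(2mq)}.\tag{4}$$
The scheme evaluates $T$ at $N$ points and stores a bounded number of vectors. It has *fixed coefficients*: every query point, and the output, is an affine function of earlier values of $T$ with scalar coefficients chosen in advance.

Extrapolation along a regularization path is classical [10, 11]. Bach [3] applied it to several first-order algorithms. The closest idea is the power series method of Morgan et al. [15], which computes singular zeros of analytic systems by extrapolating accurately computed points of a path in a fractional power of its parameter. With a first-order solver, computing $m$ such points separately to $\mathcal O(m)$ digits takes of order $m^2$ steps.

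The main new point here is that one trajectory of $\mathcal O(m)$ steps is enough. Its iterates are not exponentially close to the Tikhonov path. However, because $h_k\epsilon_k^2$ is constant, they are exponentially close to another curve, which is a polynomial in $\epsilon^{1/q}$ and has the same endpoint at $\epsilon=0$. The construction of this curve is in the spirit of Neishtadt's exponentially accurate averaging [16].

Our results are the following, where $\bar z$ denotes the minimal norm saddle point.

- **(i)** If the Tikhonov path has a suitable expansion in powers of $\epsilon^{1/q}$ with radius $r$ (Definition 2.3), then $\|\hat z-\bar z\|=\mathcal O(e^{-c_qrN})$, where $c_q>0$ depends only on $q$ (Theorem 4.4).
- **(ii)** Such an expansion exists with $v=0$ when $T$ is analytic near $\bar z$ and $DT(\bar z)$ is Fredholm. In finite dimension it exists for generic $v$ when $T$ is semialgebraic, or more generally subanalytic (Theorem 3.1).
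- **(iii)** One deterministic method, which is not given $q$, $r$ or $v$, converges linearly to $\bar z$ in both cases of (ii). On every problem (1) it converges strongly to $\bar z$ with residual $\mathcal O(1/N)$ (Theorem 5.1).
- **(iv)** For methods that stay in the span of their evaluations, the dependence of the exponent on $r$ is optimal. For fixed-coefficient methods, analyticity cannot be replaced by $C^\infty$ smoothness (Section 6).

Section 2 collects preliminary material, and Section 3 establishes the expansion. Section 4 proves linear convergence, and Section 5 removes the need to know the parameters. Section 6 contains examples, including semidefinite programming.

## 2. Preliminaries

We use only the following standing assumption: $\mathcal H$ is a real Hilbert space, $T:\mathcal H\to\mathcal H$ is monotone and $1$-Lipschitz, and $\Omega=T^{-1}(0)$ is nonempty. Put $\bar z=\operatorname{Proj}_\Omega0$. For problem (1), with $z=(x,y)$ and $\bar z=(\bar x,\bar y)$,
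$$0\le\mathcal L(x,\bar y)-\mathcal L(\bar x,y)\le\|Tz\|\,\|z-\bar z\|\le\|z-\bar z\|^2.$$
Thus linear convergence to $\bar z$ implies linear convergence of the residual and of the primal-dual gap.

For $\epsilon>0$ and $w\in\mathcal H$, define
$$R(\epsilon,w)=(T+\epsilon I)^{-1}(\epsilon^2w),\qquad z^\epsilon=R(\epsilon,0).$$
The Tikhonov path $z^\epsilon$ satisfies $\|z^\epsilon\|\le\|\bar z\|$ and $z^\epsilon\to\bar z$ as $\epsilon\downarrow0$; see [4, Chapter 23]. By strong monotonicity of $T+\epsilon I$,
$$\|R(\epsilon,w)-R(\epsilon,w')\|\le\epsilon\|w-w'\|.\tag{5}$$

We recall two known results. The first is Puiseux's theorem with parameters. Without the variable $w$, it is the classical Puiseux theorem.

**Lemma 2.1** ([18]). *Let $U\subset\mathbb R^d$ be an open ball and let $\psi:[0,\epsilon']\times\overline U\to\mathbb R$ be continuous and subanalytic. There are an integer $q\ge1$ and a closed subanalytic set $E$ of dimension less than $d$ such that, for each $v\in U\setminus E$, the function $(s,w)\mapsto\psi(s^q,w)$, $s\ge0$, extends analytically to a neighbourhood of $(0,v)$.*

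**Lemma 2.2** ([6, 25]). *An anchored extragradient method with anchor $0$ computes, with $\mathcal O(N)$ evaluations of $T$ and a bounded number of stored vectors, points $u^0_N$ such that $u_N^0\to\bar z$ strongly and $\|Tu^0_N\|=\mathcal O(1/N)$.*

Our rate is expressed through the following notion.

**Definition 2.3.** Let $q\ge1$ be an integer, $r\in(0,1]$ and $v\in\mathcal H$. The triple $(q,r,v)$ is *admissible*, with constants $b,B>0$, if there are vectors $\zeta_i$ and bounded $k$-linear maps $A_{ik}:\mathcal H^k\to\mathcal H$ such that, for $0<\epsilon\le r$ and $\|w\|\le b$,
$$R(\epsilon,v+w)=\sum_{i\ge0}\epsilon^{i/q}\zeta_i+\epsilon\sum_{i\ge0,\,k\ge1}\epsilon^{i/q}A_{ik}(w,\dots,w),\tag{6}$$
and
$$\sum_{i\ge0}\Big(1+\frac iq\Big)\|\zeta_i\|r^{i/q}\le B,\qquad \sum_{i\ge0,\,k\ge1}k\|A_{ik}\|r^{i/q}b^{k-1}\le2.\tag{7}$$

We write $\zeta(\epsilon)=R(\epsilon,v)$ for the first sum in (6).

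**Remark 1.** By (5), $\zeta(\epsilon)\to\bar z$, so $\zeta_0=\bar z$. If $q$ divides $q'$ and $0<r'\le r$, then $(q',r',v)$ is admissible with the same $b$ and $B$.

## 3. Expansion of the Tikhonov path

This section shows that admissible triples exist without any growth condition.

**Theorem 3.1.**

*(a) Suppose that $T$ is real analytic near $\bar z$ and that $DT(\bar z)$ is Fredholm, which is automatic in finite dimension. Then $(q,r,0)$ is admissible for some $q$ and $r$.*

*(b) Suppose that $\mathcal H$ is finite-dimensional and that $T$ is subanalytic on a closed ball centred at $\bar z$. Then there is an open, dense subset of the open unit ball, of full measure, such that for each $v$ in it, $(q,r,v)$ is admissible for some $q$ and $r$.*

*Proof.* It suffices to show that $(s,w)\mapsto R(s^q,v+w)$, $s>0$, extends analytically to a neighbourhood of $(0,0)$. Indeed, write its Taylor series as $\sum s^i\tilde A_{ik}(w,\dots,w)$, with symmetric $\tilde A_{ik}$ and $\sum\|\tilde A_{ik}\|\rho^{i+k}<\infty$ for some $\rho>0$. By (5), $\tilde A_{ik}=0$ whenever $k\ge1$ and $i<q$, and $\|\tilde A_{q1}\|\le1$. So (6) holds with $\zeta_i=\tilde A_{i0}$ and $A_{ik}=\tilde A_{i+q,k}$. As $r,b\to0$, the first sum in (7) becomes finite and the second tends to $\|A_{01}\|\le1$. Hence (7) holds for small $r$ and $b$.

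**Case (b).** Put $R(0,w)=\bar z$ and let $U$ be the open unit ball. By (5), for small $\epsilon'$ the map $R$ is continuous on $[0,\epsilon']\times\overline U$ and takes its values in the ball on which $T$ is subanalytic. For $\epsilon>0$ its graph is defined by $Tz+\epsilon z=\epsilon^2w$, so $R$ is subanalytic. Apply Lemma 2.1 to each coordinate, and take a common multiple of the exponents and the union of the exceptional sets.

**Case (a).** Put $A=DT(\bar z)$ and $\mathcal N=\ker A$. Since $A+A^*$ is positive semidefinite, $\ker A^*=\mathcal N$. As $A$ is Fredholm, $\mathcal N$ is finite-dimensional and $A$ is an isomorphism of $\mathcal N^\perp$.

Near $(0,\bar z)$, apply the analytic implicit function theorem to the $\mathcal N^\perp$-component of the equation $Tz+\epsilon z=0$. It gives the $\mathcal N^\perp$-component of $z$ as an analytic function of $\epsilon$ and $\xi=\operatorname{Proj}_{\mathcal N}z$. What remains is a finite system of analytic equations in $(\epsilon,\xi)$. For small $\epsilon>0$, its only local solution is $\xi=\operatorname{Proj}_{\mathcal N}z^\epsilon$. This curve is therefore semianalytic. By Puiseux's theorem there is $q$ such that $\phi(s)=z^{s^q}$ extends analytically to $s=0$.

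Let $J(s)=DT(\phi(s))+s^qI$. By monotonicity, $J(s)$ is invertible for small $s>0$ and $\|J(s)^{-1}\|\le s^{-q}$. Its $\mathcal N^\perp$-block has an analytic inverse near $s=0$. The corresponding Schur complement is a finite analytic matrix that is invertible for $s>0$. Thus $J(s)^{-1}$ has at most a pole at $0$, and the bounded function $C(s)=s^qJ(s)^{-1}$ extends analytically to $0$.

Finally, put
$$Q(s,u)=\int_0^1(1-t)\,D^2T(\phi(s)+ts^qu)(u,u)\,dt.$$
By Taylor's formula, $z=\phi(s)+s^qu$ solves $Tz+s^qz=s^{2q}w$ if and only if
$$u=C(s)\big(w-Q(s,u)\big).$$
The map $Q$ is analytic and vanishes to second order in $u$. So this equation has an analytic solution $u(s,w)$ near $(0,0)$. By uniqueness, $R(s^q,w)=\phi(s)+s^qu(s,w)$. ∎

## 4. Linear convergence to the minimal norm solution

We begin with three lemmas. The first is an energy estimate for a perturbed form of (3).

**Lemma 4.1.** *Let $0<\mu\le\frac12$ and $6\beta^2\le\mu$. Let $\Gamma_k:\mathcal H\to\mathcal H$, $-1\le k<N$, be $\frac18$-Lipschitz with $\Gamma_k(0)=0$. Suppose that, for $0\le k<N$ and all $d\in\mathcal H$,*
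$$\langle\Gamma_k(d),d\rangle\ge\mu\|d\|^2,\qquad\|\Gamma_k(d)-\Gamma_{k-1}(d)\|\le\beta\|d\|.$$
*If $d_{k+1}=d_k-2\Gamma_k(d_k)+\Gamma_{k-1}(d_{k-1})+e_k$ with $\|e_k\|\le\nu$, then*
$$\|d_k\|\le5e^{-\mu k/4}\max\{\|d_{-1}\|,\|d_0\|\}+\frac{16\nu}{\mu},\qquad0\le k\le N.$$

*Proof.* Put $\gamma_k=\Gamma_k(d_k)$, $a_k=d_k+\gamma_{k-1}$ and $p_k=d_k-d_{k-1}$. Define the energy
$$\mathcal E_k=\|a_k\|^2+\tfrac14\|p_k\|^2.$$
The recursion reads $a_{k+1}=a_k-\gamma_k+e_k$ and $p_{k+1}=\gamma_{k-1}-2\gamma_k+e_k$. We have
$$\|a_k-\gamma_k\|^2=\|a_k\|^2-2\langle\gamma_k,d_k\rangle+\|\gamma_k-\gamma_{k-1}\|^2-\|\gamma_{k-1}\|^2,$$
$$\tfrac14\|\gamma_{k-1}-2\gamma_k\|^2\le\tfrac12\|\gamma_{k-1}\|^2+2\|\gamma_k-\gamma_{k-1}\|^2.$$
Moreover, $\|\gamma_k-\gamma_{k-1}\|^2\le2\beta^2\|d_k\|^2+\frac1{32}\|p_k\|^2$. The sum of the two left-hand sides is therefore at most
$$\|a_k\|^2-\mu\|d_k\|^2-\tfrac12\|\gamma_{k-1}\|^2+\tfrac3{32}\|p_k\|^2\le\Big(1-\frac\mu2\Big)\mathcal E_k.$$
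The triangle inequality gives $\sqrt{\mathcal E_{k+1}}\le(1-\mu/4)\sqrt{\mathcal E_k}+2\nu$, and so
$$\sqrt{\mathcal E_k}\le e^{-\mu k/4}\sqrt{\mathcal E_0}+8\nu/\mu.$$
From $\|d_k\|\le\|a_k\|+\frac18(\|d_k\|+\|p_k\|)$ we get $\|d_k\|\le2\sqrt{\mathcal E_k}$. Finally, $\sqrt{\mathcal E_0}\le\frac{17}8\max\{\|d_{-1}\|,\|d_0\|\}$. ∎

The second lemma shows that $T$ is smooth in a thin tube around the path.

**Lemma 4.2.** *Let $(q,r,v)$ be admissible and let $0<\epsilon\le r$. On the ball with centre $\zeta(\epsilon)$ and radius $b\epsilon^2/4$, the operator $T$ is differentiable and $DT$ is Lipschitz with constant $16/(b\epsilon^3)$.*

*Proof.* The map $W(z)=\epsilon^{-2}(Tz+\epsilon z)-v$ is strongly monotone and $2\epsilon^{-2}$-Lipschitz. It vanishes at $\zeta(\epsilon)$, so it sends the ball into $\{\|w\|\le b/2\}$. Its inverse $\Phi(w)=R(\epsilon,v+w)$ is also strongly monotone.

By (6), (7) and the inequality $(k-1)2^{2-k}\le1$, the map $\Phi$ is smooth for $\|w\|<b$ and $\|D^2\Phi(w)\|\le2\epsilon/b$ for $\|w\|\le b/2$. The derivative $D\Phi(w)$ is coercive, hence invertible. By the inverse function theorem, $W$ is differentiable on the ball, and
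$$DW(z)-DW(z')=DW(z)\big(D\Phi(Wz')-D\Phi(Wz)\big)DW(z').$$
So $DW$ is Lipschitz with constant $(2\epsilon^{-2})^3\cdot2\epsilon/b$. It remains to use $DT=\epsilon^2DW-\epsilon I$. ∎

The third lemma constructs the curve that the iterates follow.

**Lemma 4.3.** *Let $(q,r,v)$ be admissible and let $m\ge B/(rb)$. There are points $Z_{-1},\dots,Z_N$ and a function $P(\epsilon)=\bar z+\sum_{i=1}^m\epsilon^{i/q}P_i$ with the following properties.*

*(i) $\|Z_k-\zeta(\epsilon_k)\|\le B/m$ and $\|Z_k\|\le2B$ for $-1\le k\le N$.*

*(ii) The vectors $t_k=Z_k-P(\epsilon_k)$ satisfy $\|t_k\|\le2B(40q)^{-m}$ for $0\le k\le N$.*

*(iii) $Z_{k+1}=Z_k-2G_k(Z_k)+G_{k-1}(Z_{k-1})+t_{k+1}-t_k$ for $0\le k<N$.*

*Proof.* Let $\mathcal W$ be the Banach space of series $u=\sum_{i\ge0}\epsilon^{i/q}u_i$, with $u_i\in\mathcal H$ and finite norm
$$|u|=\sum_{i\ge0}\|u_i\|r^{i/q}.$$
Then $\|u(\epsilon)\|\le|u|$ for $0<\epsilon\le r$. A bounded $k$-linear map $A$ acts on series by the Cauchy product, and $|A(u^1,\dots,u^k)|\le\|A\|\,|u^1|\cdots|u^k|$.

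Substituting a series $w$ with $|w|\le b$ into the right-hand side of (6) therefore defines an element $\mathcal R(w)\in\mathcal W$. By (7), the map $\mathcal R$ is $2r$-Lipschitz and $|\mathcal R(0)|=|\zeta|\le B$. The constant term of $\mathcal R(w)$ is $\bar z$, and
$$\mathcal R(w)(\epsilon)=R(\epsilon,v+w(\epsilon)),\qquad0<\epsilon\le r.\tag{8}$$

The number $\eta=h_k\epsilon_k^2=\epsilon_0^2/64$ does not depend on $k$, and $\eta\ell\ge4r$ by (2). Let $\Lambda$ be the operator on $\mathcal W$ that multiplies the $i$-th coefficient by
$$\Lambda_i=\frac{1-e^{-i/(qN)}}{\eta\,(2-e^{i/(qN)})}\quad(0\le i\le m),\qquad\Lambda_i=0\quad(i>m).$$
For $i\le m$ we have $i/(qN)\le\frac14$, and hence
$$0\le\Lambda_i\le\frac{2i}{q\eta N}\le\frac{i}{4qrm}.$$
It follows that $\|\Lambda\|\le1/(4r)$ and $|\Lambda\zeta|\le B/(4rm)\le b/4$. Thus $w\mapsto\Lambda\mathcal R(w)$ is a $\frac12$-contraction of the ball $\{|w|\le b\}$ into itself. Its fixed point $w$ satisfies $|w|\le B/(2rm)$.

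Put $Z=\mathcal R(w)$ and $Z_k=Z(\epsilon_k)$; note that $\epsilon_k\le r$ for all $k\ge-1$. Let $P$ be the truncation of $Z$ to the indices $i\le m$.

We have $|Z-\zeta|\le2r|w|\le B/m$, so $|Z|\le2B$. This proves (i). For $k\ge0$,
$$\|t_k\|\le|Z|\,(\epsilon_0/r)^{m/q}\le2B(40q)^{-m},$$
which is (ii). By (8), $G_k(Z_k)=\eta\,w(\epsilon_k)$. Since $w=\Lambda Z=\Lambda P$ and $\epsilon_{k\pm1}=e^{\mp1/N}\epsilon_k$, the definition of $\Lambda_i$ gives, term by term,
$$P(\epsilon_{k+1})-P(\epsilon_k)+\eta\big(2w(\epsilon_k)-w(\epsilon_{k-1})\big)=0.$$
This is (iii). ∎

We can now prove the main result.

**Theorem 4.4.** *Let $(q,r,v)$ be admissible with constants $b$ and $B$, and let*
$$m\ge500\,(1+B/b)\,\epsilon_0^{-4}.\tag{9}$$
*Then the output of (2)–(4) satisfies*
$$\|\hat z-\bar z\|\le Be^{-m}\le B\exp\Big(-\frac{rN}{514\,(40q)^{2q}}\Big).$$

*Proof.* Condition (9) implies $m\ge B/(rb)$. Take $Z_k$, $P$ and $t_k$ from Lemma 4.3, and put
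$$d_k=z_k-Z_k,\qquad\Gamma_k(d)=G_k(Z_k+d)-G_k(Z_k),\qquad\mu=\epsilon_0/64.$$
By (3) and Lemma 4.3(iii), the vectors $d_k$ satisfy the recursion of Lemma 4.1 with $e_k=t_k-t_{k+1}$. We may take $\nu=4B(40q)^{-m}$.

**Step 1: the hypotheses of Lemma 4.1.** Since $\epsilon_0\le\frac1{40}$, we have $h_k(1+\epsilon_k)\le\frac18$. Also $h_k\epsilon_k\ge\mu$ for $k\ge0$. Only the bound on $\Gamma_k-\Gamma_{k-1}$ remains.

By (7), $\|\epsilon\zeta'(\epsilon)\|\le B$, so $\|\zeta(\epsilon_k)-\zeta(\epsilon_{k-1})\|\le B/N$. Lemma 4.3(i) then gives $\|Z_k-Z_{k-1}\|\le3B/m$. It also shows that both points lie within $2B/m$ of $\zeta(\epsilon_k)$, and $2B/m\le b\epsilon_k^2/8$ by (9). Consider
$$\Xi(d)=T(Z_k+d)-TZ_k-T(Z_{k-1}+d)+TZ_{k-1}.$$
If $\|d\|\le b\epsilon_k^2/8$, Lemma 4.2 gives
$$\|\Xi(d)\|=\Big\|\int_0^1\big(DT(Z_k+td)-DT(Z_{k-1}+td)\big)d\,dt\Big\|\le\frac{48B}{mb\epsilon_k^3}\|d\|.$$
For larger $d$ the same bound holds, because $\|\Xi(d)\|\le2\|Z_k-Z_{k-1}\|\le6B/m$.

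In one step the coefficients $h_k$ and $h_k\epsilon_k$ change by at most $1/N$ in total. Using $\epsilon_k\ge\epsilon_0/e$ and (9), we obtain
$$\|\Gamma_k(d)-\Gamma_{k-1}(d)\|\le\Big(\frac1N+\frac{6B}{mb\epsilon_k^3}\Big)\|d\|\le\frac{121(1+B/b)}{m\epsilon_0^3}\|d\|\le\frac{\epsilon_0}4\|d\|.$$
So $\beta=\epsilon_0/4$ is allowed, and $6\beta^2\le\mu$.

**Step 2: the iterates follow $P$.** By (2), $\mu\ell/4\ge r/\epsilon_0\ge\log(40q)$. Also $\|d_{-1}\|,\|d_0\|\le2B$. For $m\ell\le k\le N$, Lemma 4.1 and Lemma 4.3(ii) yield
$$\|z_k-P(\epsilon_k)\|\le\Big(12+\frac{64}\mu\Big)B(40q)^{-m}\le mB(40q)^{-m}.\tag{10}$$

**Step 3: extrapolation.** We have $\epsilon_{(m+j)\ell}^{i/q}=\epsilon_{m\ell}^{i/q}\sigma^{ij}$. The polynomial in (4) equals $1$ at $X=1$ and vanishes at $\sigma,\dots,\sigma^m$. Consequently,
$$\sum_{j=0}^m\omega_jP(\epsilon_{(m+j)\ell})=\bar z.\tag{11}$$
The weights alternate in sign. Using $\coth x\le1+1/x$ and $m!\ge(m/e)^m$, we get
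$$\sum_{j=0}^m|\omega_j|=\prod_{i=1}^m\frac{1+\sigma^i}{1-\sigma^i}=\prod_{i=1}^m\coth\frac{i}{4mq}\le\frac{(5mq)^m}{m!}\le(14q)^m.\tag{12}$$
Combining (10)–(12) gives $\|\hat z-\bar z\|\le mB(7/20)^m$. This is at most $Be^{-m}$, since $m\ge500$. The second inequality of the theorem follows from $\ell\le257(40q)^{2q}/r$. ∎

Letting $q$ grow and $r$ decrease slowly gives coefficients that do not depend on the problem.

**Corollary 4.5.** *Let $v\in\mathcal H$ and let $0<\alpha_N\to\infty$ arbitrarily slowly. There is a fixed-coefficient method, depending only on $v$ and $(\alpha_N)$, whose output $\hat z_N$ after at most $N$ evaluations has the following property. Whenever $(q,r,v)$ is admissible for some $q$ and $r$,*
$$\|\hat z_N-\bar z\|\le e^{-N/\alpha_N}\qquad\text{for all large }N.$$

*Proof.* Let $\epsilon_{0,n}$ and $\ell_n$ be the values in (2) for the parameters $n!$ and $1/n$, and put $m_n=\lfloor N/(2\ell_n)\rfloor$. Run the scheme with the largest $n$ such that
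$$m_n\ge n\,\epsilon_{0,n}^{-4}+N/\alpha_N,$$
and return $0$ if there is no such $n$. Every fixed $n$ satisfies this inequality for large $N$, so the chosen $n$ tends to infinity. By Remark 1, the triple $(n!,1/n,v)$ is eventually admissible with the same $b$ and $B$. Eventually also (9) holds and $Be^{-n}\le1$. Theorem 4.4 gives the claim. ∎

**Remark 2.** The results of [21] give a polynomial rate for the distance to the Tikhonov path, but no rate for the distance to $\bar z$. The path itself satisfies $\|z^\epsilon-\bar z\|\ge\|Tz^\epsilon\|=\epsilon\|z^\epsilon\|$. In Theorem 4.4 the regularization stays between $\epsilon_0/e$ and $\epsilon_0$, and the weights (4) remove its bias.

**Remark 3.** In dimension $d$, a cutting-plane method applied with an exponentially small $\epsilon$ also gives a linear rate on these problems. It stores of order $d^2$ numbers, and its rate deteriorates with $d$. Theorem 4.4 uses a gradient-type iteration, and its constants depend only on $q$, $r$, $b$ and $B$.

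**Remark 4.** The weights (4) are exponentially large. Suppose that each step of (3) is perturbed by a vector of norm at most $\nu'$. By Lemma 4.1 and (12), the error bound increases by at most $16(14q)^m\nu'/\mu$. For a fixed problem, accuracy $\delta$ is therefore reached when the steps are computed to $\mathcal O(\log(1/\delta))$ digits.

## 5. Linear convergence without knowledge of the parameters

We now give one deterministic method that converges linearly in the cases of Theorem 3.1 and keeps the guarantees of Lemma 2.2 on all problems.

In finite dimension, let $V$ be the set of points of the open unit ball with rational coordinates in a fixed basis. In infinite dimension, let $V=\{0\}$. Enumerate the triples $(q,1/j,v)$ with $q,j\ge1$ and $v\in V$, and let $\ell_n$ be the value (2) for the $n$-th triple. For a budget $N\ge2$, proceed as follows.

1. For each $n\ge1$ such that $m=\lfloor N/(2^{n+1}\ell_n)\rfloor\ge1$, compute the output $u^n_N$ of (2)–(4) for the $n$-th triple. Let $\mathcal C_N$ consist of the point $u_N^0$ of Lemma 2.2 and of those $u_N^n$ with $\|Tu_N^n\|\le1/N$.
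2. Put $\Psi_i(u)=\|u\|^2+\|Tu\|^{1/i}$ and $J=\lceil\sqrt{\log N}\rceil$. Say that $u\in\mathcal C_N$ *passes test $i$* if
$$\Psi_i(u)\le\min_{\mathcal C_N}\Psi_i+e^{-N/i^2}.$$
3. Return a point $\hat u_N\in\mathcal C_N$ that passes the tests $j,j+1,\dots,J$, with $j\in\{1,\dots,J\}$ as small as possible.

A minimizer of $\Psi_J$ passes test $J$, so $\hat u_N$ is well defined. The tests use only two scalars per candidate, and the chosen candidate can be recomputed. The method thus needs $\mathcal O(N)$ evaluations of $T$ and a bounded number of stored vectors.

**Theorem 5.1.** *Under the standing assumption, $\hat u_N\to\bar z$ strongly and $\|T\hat u_N\|=\mathcal O(1/N)$. If $T$ also satisfies (a) or (b) of Theorem 3.1, there is $c>0$, depending on $T$, such that*
$$\|\hat u_N-\bar z\|=\mathcal O(e^{-cN}).$$

*Proof.* For $u\in\mathcal H$ and $\epsilon>0$, monotonicity gives $\epsilon\langle z^\epsilon,z^\epsilon-u\rangle\le\langle Tu,u-z^\epsilon\rangle$. In addition,
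$$\langle\bar z,\bar z-u\rangle=\langle z^\epsilon,z^\epsilon-u\rangle+\langle\bar z-z^\epsilon,\bar z+z^\epsilon-u\rangle.$$
Inserting these into $\|u-\bar z\|^2=\|u\|^2-\|\bar z\|^2+2\langle\bar z,\bar z-u\rangle$ gives
$$\|u-\bar z\|^2\le\|u\|^2-\|\bar z\|^2+2\big(\|u\|+2\|\bar z\|\big)\Big(\frac{\|Tu\|}{\epsilon}+\|z^\epsilon-\bar z\|\Big).\tag{13}$$

All points of $\mathcal C_N$ have residual $\mathcal O(1/N)$. Since $\hat u_N$ passes test $J$,
$$\|\hat u_N\|^2\le\Psi_J(u_N^0)+e^{-N/J^2}\longrightarrow\|\bar z\|^2.$$
Inequality (13) with $\epsilon=N^{-1/2}$ now shows that $\hat u_N\to\bar z$.

Assume (a) or (b). By Theorem 3.1 and Remark 1, some triple $(q,r,v)$ of the list is admissible; say it is the $n$-th. Theorem 4.4 provides $c_0>0$ such that $\|u_N^n-\bar z\|\le e^{-c_0N}$ for large $N$. In particular, $u_N^n\in\mathcal C_N$ for large $N$.

By (5) and (6), $\|z^\epsilon-\bar z\|=\mathcal O(\epsilon^{1/q})$. In (13) take $\epsilon=\|Tu\|^{1/2}$, or let $\epsilon\downarrow0$ if $Tu=0$. For bounded $u$, the last term is then $\mathcal O(\|Tu\|^{1/(2q)})$. Hence, for large $N$, all $i\ge4q$ and all $u\in\mathcal C_N$ with $\|u\|^2\le\|\bar z\|^2+2$,
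$$\|u-\bar z\|^2\le\Psi_i(u)-\|\bar z\|^2.\tag{14}$$
The remaining candidates have norm larger than $\|\bar z\|$. It follows that $\min_{\mathcal C_N}\Psi_i\ge\|\bar z\|^2$ for $i\ge4q$.

Put $j_0=\max\{4q,\lceil2/c_0\rceil\}$. Since $N/J^2\to\infty$, for large $N$ and $j_0\le i\le J$ we have
$$\Psi_i(u_N^n)\le\|\bar z\|^2+(2\|\bar z\|+2)e^{-2N/i^2}\le\|\bar z\|^2+e^{-N/i^2}.$$
So $u_N^n$ passes the tests $j_0,\dots,J$. By the selection rule, $\hat u_N$ passes test $j_0$, whence
$$\Psi_{j_0}(\hat u_N)\le\|\bar z\|^2+2e^{-N/j_0^2}.$$
By (14), $\|\hat u_N-\bar z\|^2\le2e^{-N/j_0^2}$. ∎

The theorem also covers nonsmooth bilinear problems.

**Corollary 5.2.** *Let $f$ and $g$ be proper, lower semicontinuous, convex, semialgebraic functions on Euclidean spaces, and suppose that $f(x)+\langle Kx,y\rangle-g(y)$ has a saddle point. Let $\tau>0$ satisfy $\tau\|K\|<1$. There is a deterministic method that uses only $K$, $K^*$, $\operatorname{prox}_{\tau f}$ and $\operatorname{prox}_{\tau g}$, stores a bounded number of vectors, and converges linearly to the saddle point that is smallest in the norm*
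$$\|(x,y)\|_\tau^2=\|x\|^2+\|y\|^2-2\tau\langle Kx,y\rangle.$$

*Proof.* Let $S(x,y)=(x^+,y^+)$ be the Chambolle–Pock map [8]:
$$x^+=\operatorname{prox}_{\tau f}(x-\tau K^*y),\qquad y^+=\operatorname{prox}_{\tau g}\big(y+\tau K(2x^+-x)\big).$$
It is firmly nonexpansive for $\|\cdot\|_\tau$, and its fixed points are the saddle points [12]. It is semialgebraic by the Tarski–Seidenberg theorem. Apply Theorem 5.1 to $T=I-S$ in this norm. ∎

## 6. Examples

The first two examples illustrate the results, and the last two show their limits.

**Example 6.1 (quadratic problems).** Let $Tz=A(z-\bar z)$, where $A\neq0$ has closed range. Let $\lambda=\|A^\dagger\|^{-1}$, which in finite dimension is the smallest nonzero singular value. Then
$$R(\epsilon,w)=\bar z+\epsilon(A+\epsilon I)^{-1}(\epsilon w-\bar z),\qquad\epsilon(A+\epsilon I)^{-1}=\operatorname{Proj}_{\ker A}-\sum_{i\ge1}(-\epsilon A^\dagger)^i$$
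for $\epsilon<\lambda$. So $(1,\lambda/2,0)$ is admissible, and $1/r$ plays the role of the condition number. This covers both test problems of [21]. By Theorem 3.1, $r$ stays positive on degenerate problems. For instance, if $Tz=(z-1)^3$ near $\bar z=1$, then no linear error bound holds, $z^\epsilon=1-\epsilon^{1/3}+\cdots$, and one can take $q=3$.

**Example 6.2 (semidefinite programming).** Consider $\min\{\langle C,X\rangle:KX=a,\ X\succeq0\}$ and assume that a Karush–Kuhn–Tucker point exists. Let $f$ be $\langle C,\cdot\rangle$ plus the indicator function of the semidefinite cone, and let $g=\langle a,\cdot\rangle$. Corollary 5.2 gives linear convergence to a primal-dual solution, with one projection onto the cone per evaluation. Local linear convergence of ADMM is known under strict complementarity [13]. Here neither strict complementarity nor nondegeneracy is assumed.

**Example 6.3 (optimal dependence on $r$).** We use the usual chain argument [17]. Let $\xi\in\ell^2$ be positive and decreasing, and define $K$ on $\ell^2$ by
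$$(Kx)_1=\tfrac12x_1,\qquad(Kx)_{i+1}=\tfrac12\Big(x_{i+1}-\frac{\xi_{i+1}}{\xi_i}x_i\Big).$$
Then $\|K\|\le1$, and $\mathcal L(x,y)=\langle Kx,y\rangle-\frac12\xi_1y_1$ has the unique saddle point $\bar z=(\xi,0)$.

If $x$ and $y$ are supported on the first $j$ coordinates, both components of $T(x,y)$ are supported on the first $j+1$. Consider any method whose queries and output lie in the span of the earlier values of $T$, such as (2)–(4) with $v=0$. After $N$ evaluations its error is at least $(\sum_{i>N}\xi_i^2)^{1/2}$.

Take $\xi_i=(1-4r)^i$ with $0<r\le\frac18$. Then $\|K^{-1}\|\le1/(2r)$, so $(1,r,0)$ is admissible by Example 6.1. The error is at least
$$(1-4r)^N\|\bar z\|\ge e^{-6rN}\|\bar z\|.$$
For these methods, the exponent in Theorem 4.4 is thus optimal up to a factor depending on $q$. A slowly decreasing $\xi$ shows that the Fredholm assumption cannot simply be dropped.

**Example 6.4 ($C^\infty$ smoothness is not enough).** Take any fixed-coefficient method, with outputs $\hat z_N(T)$, and any positive sequence $\delta_N\to0$. We claim that there is a convex $f\in C^\infty(\mathbb R)$, with a minimizer and a $1$-Lipschitz derivative $T$, such that $|\hat z_N(T)-\bar z|>\delta_N$ for infinitely many $N$.

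Suppose not. By induction over the queries, there are constants $M_N>0$ such that
$$|\hat z_N(T)-\hat z_N(\tilde T)|\le M_N\sup|T-\tilde T|$$
for all $1$-Lipschitz $T$ and $\tilde T$. Let $\psi$ be smooth and nondecreasing, with bounded derivatives and $|\psi|,\psi'\le1$. Assume that it is negative on $(-\infty,0)$ and zero on $[0,\infty)$.

Start from $a_1=1$ and $c_1=\frac12$. At stage $j$, the operator $T_j=\sum_{i\le j}c_i\psi(\cdot-a_i)$ has minimal norm zero $a_j$. By our supposition we can choose $N_j$, larger than the previous choices, with $|\hat z_{N_j}(T_j)-a_j|\le\delta_{N_j}\le2^{-j}$. Put
$$a_{j+1}=a_j+3\delta_{N_j},\qquad c_{j+1}=\min\Big\{\frac{c_j}2,\frac{\delta_{N_j}}{4M_{N_j}}\Big\}.$$
The limit $T=\lim T_j$ is smooth, nondecreasing and $1$-Lipschitz, with $\bar z=\lim a_j$. For every $j$,
$$\hat z_{N_j}(T)\le a_j+\tfrac32\delta_{N_j}\le\bar z-\tfrac32\delta_{N_j},$$
which is a contradiction.

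## 7. Conclusion

On analytic and semialgebraic convex-concave problems in finite dimension, with a saddle point and a Lipschitz gradient, one Tikhonov regularized trajectory determines the minimal norm saddle point to exponential accuracy. A fixed linear combination of its iterates recovers that point. This gives an explicit algorithm of the kind asked for in [21], with a linear rate that needs no error bound.

The results are asymptotic. The denominator $q$ can be large, the radius $r$ can be small, and the threshold (9) has not been optimized, so we make no claim of practical efficiency. Three questions remain open:

- What is the best dependence of the rate on $q$?
- Can inertia replace $r$ by $\sqrt r$ for convex minimization?
- Can one fixed-coefficient method be exactly linear on all analytic problems?
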